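# Undecidability of Causal Effect Identification in Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete algorithms decide whether a causal effect can be computed from observational data when the causal DAG is known, or known up to Markov equivalence. We show that no such algorithm exists when the directions of some edges are simply unknown. Identifiability over all acyclic orientations of a mixed graph with hidden nodes is undecidable. So is identifiability over two candidate DAGs without hidden nodes. Both results hold for a single treatment, a single outcome, finite state spaces and strictly positive observed distributions. Consequently, neither setting has a sound and complete analogue of the do-calculus. The proof also shows that conditional independence implication is undecidable for strictly positive distributions.

## 1 Introduction

A causal effect is identifiable if the observed distribution and the causal assumptions together determine it. For a known directed acyclic graph (DAG) this notion is well understood. There is a complete criterion for covariate adjustment (Shpitser, VanderWeele, and Robins 2010), and the do-calculus derives every identifiable effect, even if some nodes are hidden (Shpitser and Pearl 2006; Huang and Valtorta 2006).

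Usually, however, several DAGs remain plausible. Van der Zander and Liśkiewicz (2016) gave efficient algorithms for finding one adjustment set that works in all Markov equivalent DAGs represented by a chain graph. They asked for an extension to arbitrary mixed graphs. If undirected edges must be oriented without creating new v-structures, all candidates remain Markov equivalent. In that case adjustment is characterized by Perković, Kalisch, and Maathuis (2017), and general identification by Perković (2020). Complete methods also exist for partial ancestral graphs (Jaber, Zhang, and Bareinboim 2019) and cluster DAGs (Anand et al. 2023).

An expert who leaves an edge undirected need not be making any claim about v-structures. The graph then stands for all its acyclic orientations, which are generally not Markov equivalent. Non-equivalent candidates also arise when two experts draw different DAGs. Recent work studies adjustment sets and other common formulas for such families (Hu and van der Pas 2025; Yvernes et al. 2025; arXiv:2612.07232).

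We prove that these families have no complete identification algorithm, and that no effective system of sound inference rules covers all their identifiable effects. For comparison, Kivva, Novik, and Kiyavash (2026) show that the do-calculus itself is incomplete in another setting, where arbitrary distributions are given as input.

The closest earlier results concern conditional independence. Its implication problem is undecidable (Li 2023; Kühne and Yashfe 2022), even if the premises are given by two Bayesian networks (Li 2024). Ibeling, Icard, and Mossé (2024) derive consequences for probabilistic logics. These proofs rest on functional dependencies between variables, which the positivity assumption of causal inference excludes. Our reduction does not use these results. It stores a computation in arbitrarily weak correlations.

Sections 2 and 3 introduce the problem and our main tool. Section 4 states the results and outlines the reduction, and Sections 5 to 8 carry out its steps.

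## 2 Definitions

A *mixed graph* $\mathcal G$ has directed and undirected edges. We write $AO(\mathcal G)$ for the set of DAGs obtained by orienting all its undirected edges. Nodes are either *observed* or *hidden*.

A *model* of a DAG assigns to every node $N$ a finite state space and a kernel $P(n\mid pa_N)$. Its distribution is the product of the kernels, and satisfies all independences given by d-separation. The *causal effect* $P(y\mid do(x))$ is the distribution of $Y$ after the kernel of $X$ is replaced by the constant $x$. A set $\mathbf Z$ of observed nodes other than $X,Y$ is an *adjustment set* if this effect always equals
$$\varphi(\mathbf Z)=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z).$$
See Pearl (2009) for these notions. We call a model *positive* if all its kernels, including those of hidden nodes, are strictly positive.

Every kernel can be written as $N=r(pa_N)$ for a random *response function* $r$ (Balke and Pearl 1994): draw the values $r(pa_N)$ independently from $P(\cdot\mid pa_N)$. If the kernel is strictly positive, then $r$ has full support.

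A *statement* has the form $A\perp C$ or $A\perp C\mid B$, where $A,B,C$ are distinct single variables.

A *machine* is a deterministic Turing machine started on an empty one-way infinite tape, whose left end it never leaves. It *cycles* if it repeats a configuration. We use the following classical fact.

**Fact 1.** *No decidable set contains all halting machines and no cycling machine.*

Indeed, the machines with output 0 and those with output 1 are recursively inseparable (Rogers 1967), and a machine can be modified to cycle instead of returning 1.

## 3 Identification in Families of DAGs

**Definition 2 (Identifiability).** *Let $\mathfrak D$ be a family of DAGs with the same observed nodes, including $X$ and $Y$. The effect of $X$ on $Y$ is* identifiable *in $\mathfrak D$ if any two models of members of $\mathfrak D$ that have the same strictly positive observed distribution also have the same $P(y\mid do(x))$.*

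For a single DAG this is the usual definition. In particular, it does not assume faithfulness.

Common adjustment sets do not capture this notion, even if every member has an adjustment set. Let $\mathcal D_1$ have the edges $A\to X$, $A\to B$, $X\to B$, $B\to Y$ and $X\to Y$. Obtain $\mathcal D_2$ by exchanging $A$ and $B$. The only adjustment sets are $\{A\}$ in $\mathcal D_1$ and $\{B\}$ in $\mathcal D_2$. Nevertheless
$$\varphi(\{A\})+\varphi(\{B\})-\varphi(\{A,B\})$$
equals the effect in both DAGs, because in each of them the two incorrect terms cancel.

Identifiability thus depends on the independences of different members taken together. We track these with conditional expectation operators, a classical way to measure dependence (Rényi 1959).

**Definition 3 (Operator System).** *An* operator system *on $\mathbf V$ consists of real Hilbert spaces $H_A$ for $A\in\mathbf V$ and bounded linear maps $T_{AB}:H_B\to H_A$ for $A\ne B$, with $T_{BA}=T_{AB}^*$. It satisfies $A\perp C$ if $T_{AC}=0$. It satisfies $A\perp C\mid B$ if $T_{AC}=T_{AB}T_{BC}$.*

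Every distribution defines an operator system. Let $H_A$ consist of the square-integrable functions of $A$ with mean zero, and put $T_{AB}f=\mathbb E[f(B)\mid A]$. By the tower property, this system satisfies every statement that holds in the distribution. Moreover, $T_{AC}=0$ if and only if $A$ and $C$ are independent.

## 4 Main Results

**Theorem 4.** *It is undecidable whether the effect of $X$ on $Y$ is identifiable*

*(a) in $\{\mathcal D_1,\mathcal D_2\}$, given two DAGs in which all nodes are observed;*

*(b) in $AO(\mathcal G)$, given a mixed graph $\mathcal G$ with hidden nodes.*

*Both claims hold even for inputs in which each individual DAG identifies the effect as $P(y\mid x)$ or as $P(y)$.*

The reduction passes through the following intermediate objects.

**Definition 5 (Instance).** *An* instance *$\mathcal I=(\mathbf V,\mathcal D_1,\mathcal D_2,\mathcal C,S,Z)$ consists of two DAGs with observed nodes $\mathbf V$ and disjoint sets of hidden nodes, a set $\mathcal C$ of statements on $\mathbf V$, and distinct nodes $S,Z\in\mathbf V$.*

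- *$\mathcal I$ is* null *if $T_{SZ}=0$ in every operator system on $\mathbf V$ that satisfies $\mathcal C$ and all statements given by d-separation in $\mathcal D_1$ or in $\mathcal D_2$.*
- *$\mathcal I$ is* realizable *if some distribution on $\mathbf V$ satisfies $\mathcal C$, makes $S$ and $Z$ dependent, and is the marginal both of a positive model of $\mathcal D_1$ and of a positive model of $\mathcal D_2$.*

**Function** REDUCE($\mathcal M$)

1. Encode the machine $\mathcal M$ as an instance whose two DAGs are complete.
2. While $\mathcal C\neq\emptyset$, remove one statement from $\mathcal C$ and build it into the DAGs.
3. Attach a treatment and an outcome, and produce two fully observed DAGs.
4. Produce a mixed graph whose orientations simulate the two DAGs of the instance.

Each step is justified by one proposition.

**Proposition 6.** *From a machine one can compute an instance with complete, fully observed DAGs that is null if the machine halts and realizable if it cycles.*

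**Proposition 7.** *From an instance $\mathcal I$ with $\mathcal C\ne\emptyset$ one can compute an instance $\mathcal I^+$ with $|\mathcal C^+|=|\mathcal C|-1$. If $\mathcal I$ is null, so is $\mathcal I^+$. If $\mathcal I$ is realizable, so is $\mathcal I^+$.*

**Proposition 8.** *From an instance with $\mathcal C=\emptyset$ one can compute two fully observed DAGs and nodes $X,Y$ such that the effect is identifiable if the instance is null, and not identifiable if it is realizable.*

**Proposition 9.** *From an instance with $\mathcal C=\emptyset$ one can compute a mixed graph $\mathcal G$ with hidden nodes for which the same conclusion holds in $AO(\mathcal G)$.*

Together with Fact 1, these propositions prove Theorem 4. Its last sentence is verified in Sections 7 and 8.

**Corollary 10.** *In both settings of Theorem 4, the identifiable inputs are not recursively enumerable. Hence every sound proof system with mechanically checkable proofs fails to establish the identifiability of some identifiable effect.*

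*Proof.* Fix two members of the family and their state spaces. The existence of models violating Definition 2 is then a first-order sentence over the reals, and is decidable (Tarski 1951). Trying all choices shows that the non-identifiable inputs are recursively enumerable. If their complement were too, the problem would be decidable. □

**Corollary 11.** *It is undecidable whether a finite set of statements implies $S\perp Z$ for all strictly positive distributions on finite state spaces.*

*Proof.* Complete DAGs contribute no statements. Apply Proposition 6 and Fact 1. □

## 5 Reducing a Machine to Independence Statements

This section proves Proposition 6. We describe the machine by rewriting rules, following Post (1947), and let a word correspond to a product of operators. The encoding of words by overlapping pairs of letters follows an idea of Wrochna (2018).

**Rewriting rules.** Let $\Gamma$ be the tape alphabet, with blank $\square$. Add markers $\triangleright,\triangleleft$, a filler $\omega$, and a letter $[q,a]$ for every state $q$ and every $a\in\Gamma\cup\{\triangleleft\}$.

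A *configuration* is an infinite word $\triangleright\triangleright\, u\,\omega^\infty$, where $u$ arises from a word in $\Gamma^*\triangleleft$ by replacing exactly one letter $a$ with some $[q,a]$. The initial configuration is $c_0=\triangleright\triangleright\, e\,\omega^\infty$, where $e=[q_0,\triangleleft]$. For non-halting $q$ and $a\in\Gamma$ the rules are:

- $[q,\triangleleft]\,\omega\Rightarrow[q,\square]\,\triangleleft$;
- $[q,a]\,b\Rightarrow a'\,[q',b]$ for $b\in\Gamma\cup\{\triangleleft\}$, if the machine writes $a'$, enters $q'$ and moves right;
- $b\,[q,a]\Rightarrow[q',b]\,a'$ for $b\in\Gamma$, if it writes $a'$, enters $q'$ and moves left.

At most one rule applies to a configuration, and no rule shortens $u$. Applying a rule in either direction turns a configuration into a configuration. No side of a rule begins with $\omega$.

**Variables.** Call a word *admissible* if $\omega$ is followed only by $\omega$ in it. For every $t\in\mathbb Z_6$ introduce a variable $\langle ab\rangle_t$ for each admissible word $ab$, and a variable $\rho_t$ for each rule $\rho$. There is one identification: $\langle\omega\omega\rangle_t$ depends only on the parity of $t$, and is called $\Omega_0$ or $\Omega_1$.

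An admissible word $w_0\dots w_n$ defines the sequence
$$\langle w_0w_1\rangle_0,\ \langle w_1w_2\rangle_1,\ \dots,\ \langle w_{n-1}w_n\rangle_{n-1}.$$
Let $Z_0,\dots,Z_4$ be the sequence of $\triangleright\triangleright\, e\,\omega\omega\omega$. These five variables are distinct, with $Z_3=\Omega_1$ and $Z_4=\Omega_0$. Put $Z=Z_4$ and add one new variable $S$.

**Statements.** For every $t$, every rule $\rho$, each side $ab$ of $\rho$ and every admissible word $wxabyz$, the set $\mathcal C$ contains
$$\langle xa\rangle_{t-1}\perp\langle by\rangle_{t+1}\mid\langle ab\rangle_t,\qquad \langle xa\rangle_{t-1}\perp\langle by\rangle_{t+1}\mid\rho_t,\tag{1}$$
$$\langle wx\rangle_{t-2}\perp\rho_t\mid\langle xa\rangle_{t-1},\qquad \rho_t\perp\langle yz\rangle_{t+2}\mid\langle by\rangle_{t+1}.\tag{2}$$
For every $t$ and every admissible $xhy$ in which $h$ carries the halting state, it contains
$$\langle xh\rangle_{t-1}\perp\langle hy\rangle_t.\tag{3}$$
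Finally, it contains
$$S\perp Z_{j+1}\mid Z_j\qquad(0\le j\le3).\tag{4}$$
Both DAGs of the instance are complete.

**Lemma 12.** *If the machine halts, the instance is null.*

*Proof.* Fix an operator system satisfying $\mathcal C$. To an admissible word associate the product of the operators between consecutive variables of its sequence.

By (1) and (2), the product along the five variables of a window $wxabyz$ equals
$$T_{\langle wx\rangle_{t-2},\,\rho_t}\;T_{\rho_t,\,\langle yz\rangle_{t+2}}.$$
This does not depend on which side of $\rho$ is $ab$. So, for sufficiently large $n$, the prefixes of length $n$ of all configurations in the computation have the same product. By (3), the product for the halting configuration is zero.

Put $L=T_{Z_0Z_1}T_{Z_1Z_2}T_{Z_2Z_3}$ and $E=T_{\Omega_1\Omega_0}$. Applied to $c_0$, the argument gives $L(EE^*)^k=0$ for some $k\geq1$. Since $EE^*$ is self-adjoint,
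$$\ker(EE^*)^k=\ker EE^*=\ker E^*.$$
Hence $(EE^*)^kL^*=0$ implies $E^*L^*=0$, that is, $LE=0$. By (4), $T_{SZ}=T_{SZ_0}LE=0$. □

For a cycling machine we first construct matrices, using the Hankel construction for weighted automata (Carlyle and Paz 1971).

**Lemma 13.** *If the machine cycles, there are real $d\times d$ matrices $M_a$, one for each letter, such that:*

1. *both sides $ab$ of a rule $\rho$ have the same product $M_aM_b$, denoted $M_\rho$;*
2. *$M_h=0$ if $h$ carries the halting state;*
3. *$M_\omega$ is symmetric;*
4. *$M_\triangleright M_eM_\omega M_\omega\ne0$.*

*Proof.* Let $\mathcal W$ be the set of configurations whose computation meets that of $c_0$. It is closed under the rules in both directions and contains no halting configuration. It is finite, because the computation of $c_0$ uses bounded space and rules never shorten $u$.

For an infinite word $s$, define a function on finite words by $\phi_s(p)=1$ if $ps\in\mathcal W$, and $\phi_s(p)=0$ otherwise. The members of $\mathcal W$ have finitely many distinct suffixes, so the $\phi_s$ span a space of finite dimension $d$. On this space put $(M_a\phi)(p)=\phi(pa)$. Then $M_a\phi_s=\phi_{as}$, which gives claims 1 and 2.

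We have $\phi_{\omega s}=0$ unless $s=\omega^\infty$. Thus $M_\omega^2=M_\omega$, and we can choose a basis in which $M_\omega$ is diagonal. This gives claim 3. Claim 4 follows from $M_\triangleright^2M_eM_\omega^2\phi_{\omega^\infty}=\phi_{c_0}\ne0$. □

**Lemma 14.** *If the machine cycles, the instance is realizable.*

*Proof.* For small $\varepsilon>0$, assign a matrix $K_{AB}$ to each pair of variables occurring together in a statement:

| $(A,B)$ | $K_{AB}$ |
|---|---|
| $(\langle xa\rangle_{t-1},\langle ab\rangle_t)$ | $\varepsilon M_a$ |
| $(\langle xa\rangle_{t-1},\rho_t)$ | $\varepsilon I$ |
| $(\rho_t,\langle by\rangle_{t+1})$ | $\varepsilon M_\rho$ |
| $(\langle xa\rangle_{t-1},\langle by\rangle_{t+1})$ | $\varepsilon^2M_aM_b$ |
| $(\langle wx\rangle_{t-2},\rho_t)$ | $\varepsilon^2M_x$ |
| $(\rho_t,\langle yz\rangle_{t+2})$ | $\varepsilon^2M_\rho M_y$ |

Also put $K_{SZ_0}=\varepsilon I$, $K_{SZ_{j+1}}=K_{SZ_j}K_{Z_jZ_{j+1}}$, and $K_{BA}=K_{AB}^{\top}$.

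No pair receives conflicting assignments. If neither variable is an $\Omega_i$, the difference of their indices modulo 6 determines their order and distance. If exactly one is, it stands second, and parity determines the distance. Both orders of $\{\Omega_0,\Omega_1\}$ receive $\varepsilon M_\omega$, which is symmetric.

Every conditional statement $A\perp C\mid B$ in $\mathcal C$ now satisfies $K_{AC}=K_{AB}K_{BC}$. Among its three pairs, $\{A,C\}$ is the one assigned the highest power of $\varepsilon$. Hence no set of three variables carries two different conditional statements.

Let every variable take values in $\{\pm1\}^d$. Relative to the uniform distribution, define the density
$$1+\sum_{\{A,B\}}v_A^\top K_{AB}v_B+\sum_{A\perp C\mid B}\Big[(v_A^\top K_{AB}v_B)(v_B^\top K_{BC}v_C)-v_A^\top K_{AC}v_C\Big].$$
The sums range over the assigned pairs and the conditional statements of $\mathcal C$.

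Each summand has mean zero in each of its arguments. For the middle argument of a bracket, this follows from $\mathbb E[v_Bv_B^\top]=I$. So the density has total mass one, and it is strictly positive for small $\varepsilon$. A marginal retains exactly those summands whose arguments are all retained.

For a statement $A\perp C\mid B$ in $\mathcal C$, the marginal density is therefore
$$(1+v_A^\top K_{AB}v_B)(1+v_B^\top K_{BC}v_C),$$
so the statement holds. An assigned pair is independent exactly if its matrix is zero. By Lemma 13, the statements (3) hold and $S,Z$ are dependent. Every strictly positive distribution comes from a positive model of a complete DAG. □

Proposition 6 follows from Lemmas 12 and 14.

## 6 Reducing Independence Statements to Two DAGs

We now prove Proposition 7. Pick a statement $A\perp C\mid B$ or $A\perp C$ from $\mathcal C$. Take a complete DAG on $\mathbf V$ whose order begins with $B,A,C$, respectively $A,C$, and delete the edge $A\to C$. The resulting DAG $\mathcal D_3$ gives the statement by d-separation. Every distribution satisfying the statement factorizes according to $\mathcal D_3$.

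The new instance has three *layers* of observed nodes, containing copies $N^1,N^2,N^3$ of each $N\in\mathbf V$. Its target nodes $S^+,Z^+$ are new and observed. The set $\mathcal C^+$ consists of the other statements of $\mathcal C$, placed on layer 2.

The DAG $\mathcal D_1^+$ contains a copy of $\mathcal D_1$ on layer 1, including its hidden nodes, and a copy of $\mathcal D_3$ on layer 3. It has new hidden nodes $U,U'$ and the edges
$$N^1,N^3,U\to N^2\quad(N\in\mathbf V),\qquad S^1,Z^1,U'\to S^+,\qquad Z^3,U'\to Z^+.$$

The DAG $\mathcal D_2^+$ contains a copy of $\mathcal D_2$ on layer 2, including its hidden nodes. It has new hidden nodes $W_S\to W\leftarrow W_Z$ and the edges
$$N^2,W\to N^1,\qquad N^2,W\to N^3\quad(N\in\mathbf V),$$
$$S^2,W_S\to S^+,\qquad Z^2,W_Z\to Z^+.$$

Positivity prevents us from forcing the layers to be equal. Instead, the two DAGs force their operators to be intertwined.

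**Lemma 15.** *If $\mathcal I$ is null, so is $\mathcal I^+$.*

*Proof.* For distinct $M,N\in\mathbf V$ and $i\in\{1,3\}$, d-separation gives
$$\mathcal D_1^+:\qquad M^i\perp N^2\mid N^i,\qquad S^+\perp S^2\mid S^1,\qquad Z^+\perp Z^2\mid Z^3,$$
$$\mathcal D_2^+:\qquad M^i\perp N^2\mid M^2,\qquad S^+\perp Z^2\mid S^2,\qquad S^+\perp Z^+\mid Z^2.$$
Each copy of a DAG $\mathcal D_i$ is an ancestral subgraph, so its d-separations hold on layer $i$.

Take an operator system satisfying these statements and $\mathcal C^+$. Write $T^i_{MN}=T_{M^iN^i}$, $\Lambda_N=T_{N^1N^2}$ and $\Delta_N=T_{N^2N^3}$. Expanding $T_{M^1N^2}$ and $T_{M^2N^3}$ once by each DAG gives
$$T^1_{MN}\Lambda_N=\Lambda_MT^2_{MN},\qquad T^2_{MN}\Delta_N=\Delta_MT^3_{MN}.\tag{5}$$

Let $H'_N\subseteq H_{N^1}$ be the closure of the range of $\Lambda_N\Delta_N$. By (5), $T^1_{MN}$ maps $H'_N$ into $H'_M$. The restrictions therefore form an operator system $T'$ on $\mathbf V$.

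For a statement $A\perp C\mid B$, put $Q^i=T^i_{AC}-T^i_{AB}T^i_{BC}$. For $A\perp C$, put $Q^i=T^i_{AC}$. In both cases (5) gives
$$Q^1\Lambda_C\Delta_C=\Lambda_AQ^2\Delta_C=\Lambda_A\Delta_AQ^3.$$
So $T'$ satisfies every statement that is satisfied on at least one layer. These include $\mathcal C$ and the statements of $\mathcal D_1$ and $\mathcal D_2$. As $\mathcal I$ is null, $T'_{SZ}=0$, that is, $T^1_{SZ}\Lambda_Z\Delta_Z=0$.

Finally, the four statements involving $S^+$ or $Z^+$ give
$$T_{S^+Z^+}=T_{S^+S^1}\,\Lambda_ST^2_{SZ}\Delta_Z\,T_{Z^3Z^+}=T_{S^+S^1}\,T^1_{SZ}\Lambda_Z\Delta_Z\,T_{Z^3Z^+}=0.\qquad\square$$

To preserve realizability we need response functions for $S^+$ and $Z^+$. Let $I,J$ be finite sets. On pairs of functions $\sigma:I\to\{\pm1\}$ and $\tau:J\to\{\pm1\}$, consider the following density relative to the uniform distribution:
$$1+\sum_i\alpha_i\sigma(i)+\sum_j\beta_j\tau(j)+\sum_{i,j}\gamma_{ij}\sigma(i)\tau(j).\tag{6}$$
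It is strictly positive if the coefficients are small. The pair $(\sigma(i),\tau(j))$ takes the value $(s,z)$ with probability $(1+\alpha_is+\beta_jz+\gamma_{ij}sz)/4$. If $\gamma_{ij}=\alpha_i\beta_j$ for all $i,j$, then $\sigma$ and $\tau$ are independent.

**Lemma 16.** *If $\mathcal I$ is realizable, so is $\mathcal I^+$.*

*Proof.* Let $P$ realize $\mathcal I$. Choose functions $f(S),g(Z)$ with mean zero and $\kappa=\mathbb E[fg]\ne0$. Put
$$h(i,j)=\tfrac13f(i)g(j)-\tfrac29\kappa.$$

*The distribution.* Generate the layers by one of three equally likely options:

- all three are independent samples from $P$;
- layers 1 and 2 are the same sample from $P$, and layer 3 is an independent one;
- layers 2 and 3 are the same sample from $P$, and layer 1 is an independent one.

For small $\eta>0$, let $(S^+,Z^+)=(s,z)\in\{\pm1\}^2$ have, given the layers, probability
$$\tfrac14\big(1+\eta sf(S^1)+\eta zg(Z^3)+\eta^2sz\,h(S^1,Z^1)\big).\tag{7}$$
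Layer 2 has distribution $P$, so $\mathcal C^+$ holds. The covariance of $S^+$ and $Z^+$ is $\eta^2\kappa/9\ne0$.

Call a random tuple of response functions for a layer *fresh* if its joint output has distribution $P$ for every input. There is a fresh tuple with full support. With small probability $\delta$, choose the whole tuple uniformly. Otherwise choose constant functions whose values have distribution $(P-\delta\cdot\mathrm{uniform})/(1-\delta)$. All fresh tuples below are of this kind.

*A model of $\mathcal D_1^+$.* Layers 1 and 3 are independent with distribution $P$, so positive models of $\mathcal D_1$ and $\mathcal D_3$ generate them. The node $U$ holds the response functions of layer 2. With equal probabilities they are fresh, all copy layer 1, or all copy layer 3.

The node $U'$ holds response functions $\sigma,\tau$ for $S^+,Z^+$. Draw them from (6), where $i=(i_1,i_2)$ ranges over the values of $(S^1,Z^1)$, $j$ ranges over those of $Z^3$, and
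$$\alpha_i=\eta f(i_1),\qquad\beta_j=\eta g(j),\qquad\gamma_{ij}=\eta^2h(i_1,i_2).$$
This yields (7).

*A model of $\mathcal D_2^+$.* Generate layer 2 by a positive model of $\mathcal D_2$. The node $W$ holds tuples $(w^1_N)$ and $(w^3_N)$ of response functions for the other layers. With equal probabilities, both tuples are fresh and independent, the first copies and the second is fresh, or the first is fresh and the second copies.

The nodes $W_S,W_Z$ hold the response functions of $S^+,Z^+$. Given $W$, let them have density (6) with
$$\alpha_i=\eta f(w^1_S(i)),\qquad\beta_j=\eta g(w^3_Z(j)),\qquad\gamma_{ij}=\eta^2h\big(w^1_S(i),w^1_Z(j)\big).$$
This again yields (7). The averages of these coefficients over $W$ are
$$\frac{\eta f(i)}3,\qquad\frac{\eta g(j)}3,\qquad \eta^2\left[\frac13\left(\frac{f(i)g(j)}3+\frac{2\kappa}3\right)-\frac{2\kappa}9\right]=\frac{\eta^2f(i)g(j)}9.$$
Thus $W_S$ and $W_Z$ are marginally independent, and the three hidden nodes factorize according to $W_S\to W\leftarrow W_Z$.

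*Positivity.* In either model, the new hidden nodes hold response functions whose joint distribution $\mu$ has full support. Let $\Phi$ be the channel that independently replaces each of these functions by a uniformly random one with probability $\varepsilon$. It is a tensor product of invertible channels and tends to the identity as $\varepsilon\to0$.

For small $\varepsilon$, therefore, $\Phi^{-1}\mu$ is a strictly positive distribution. Since $\Phi^{-1}$ acts on each function separately and preserves total mass, it preserves $U\perp U'$, respectively $W_S\perp W_Z$. Give the hidden nodes the distribution $\Phi^{-1}\mu$, and let each of their observed children apply its own factor of $\Phi$ privately. All kernels become strictly positive, and the observed distribution is unchanged. □

Proposition 7 follows from Lemmas 15 and 16.

## 7 Causal Effects in Two DAGs

Fix an instance with $\mathcal C=\emptyset$. Add observed nodes $X_0,Y_0$ and define two DAGs.

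- $\mathcal F_1$ extends $\mathcal D_1$ by the edge $X_0\to Y_0$. For every node $N$ of $\mathcal D_1$, observed or hidden, it also has new hidden nodes $N',N''$ with edges $X_0\leftarrow N'\to N\leftarrow N''\to Y_0$.
- $\mathcal F_2$ extends $\mathcal D_2$ by the edges $S\to X_0$ and $Z\to Y_0$.

In $\mathcal F_1$ no back-door path is open, so the effect of $X_0$ on $Y_0$ is $P(y_0\mid x_0)$. In $\mathcal F_2$ the effect is $P(y_0)$.

**Lemma 17.** *If the instance is null, then $X_0\perp Y_0$ in every observed distribution shared by a model of $\mathcal F_1$ and a model of $\mathcal F_2$. If it is realizable, then some positive models of $\mathcal F_1$ and $\mathcal F_2$ share an observed distribution in which $X_0,Y_0$ are binary and dependent.*

*Proof.* The additions preserve all d-separations on $\mathbf V$. In the null case a shared distribution therefore has $S\perp Z$, and $\mathcal F_2$ gives $X_0\perp Y_0$.

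In the realizable case take $P,f,g,\kappa$ as in Lemma 16. For $x_0,y_0\in\{\pm1\}$ and small $\eta,\theta>0$, consider
$$P(\mathbf v)\cdot\frac{1+\eta x_0f(s)}2\cdot\frac{1+\theta y_0g(z)}2.\tag{8}$$
This comes from a positive model of $\mathcal F_2$. The covariance of $X_0$ and $Y_0$ is $\eta\theta\kappa\neq0$.

To generate (8) in $\mathcal F_1$, write the positive model of $\mathcal D_1$ with independent response functions, and let $\mu_N$ be their distributions. Let $N'$ and $N''$ hold independent samples $u'_N,u''_N$ from $\mu_N$. Node $N$ privately chooses its actual response function $u_N$ to be $u'_N$, $u''_N$, or a new sample, each with probability $1/3$. Its kernel is strictly positive, and $\mathbf V$ still has distribution $P$. Since $\mathbf V$ is determined by $u=(u_N)$, we regard $f$ and $g$ as functions of $u$.

Define
$$(\Psi F)(u)=\mathbb E[F(u')\mid u]=\mathbb E[F(u'')\mid u].$$
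The map $\Psi$ is the tensor product of the maps $\frac13\mathrm{Id}+\frac23\mathbb E_{\mu_N}$, so it is invertible. Put $F=\Psi^{-1}f$, and define the linear map
$$(\Xi G)(u)=\mathbb E[F(u')G(u'')\mid u].$$

Give $X_0$ the conditional mean $\eta F(u')$. Give $Y_0$ the conditional mean $\theta\,(G_0(u'')+x_0G_1(u''))$, with $G_0,G_1$ to be chosen. Then
$$\mathbb E[X_0\mid u]=\eta f,\qquad \mathbb E[Y_0\mid u]=\theta(\Psi G_0+\eta\,\Xi G_1),\qquad \mathbb E[X_0Y_0\mid u]=\theta(\eta\,\Xi G_0+\Psi G_1).$$
These moments determine the distribution of $(X_0,Y_0)$ given $u$. They agree with (8) if
$$\begin{pmatrix}\Psi&\eta\,\Xi\\ \eta\,\Xi&\Psi\end{pmatrix}\begin{pmatrix}G_0\\G_1\end{pmatrix}=\begin{pmatrix}g\\ \eta fg\end{pmatrix}.$$
For small $\eta$, the matrix is invertible and $|\eta F|<1$. Solve the system, and then choose $\theta$ small enough to make the kernel of $Y_0$ strictly positive. □

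*Proof of Proposition 8.* Let $\mathbf O=\mathbf V\cup\{X_0,Y_0\}$, and let $\mathbf H_i$ be the hidden nodes of $\mathcal F_i$. Append the nodes of $\mathbf H_2$ to $\mathcal F_1$ in some order. Each receives as parents all of $\mathbf O$ and the earlier nodes of $\mathbf H_2$. Append $\mathbf H_1$ to $\mathcal F_2$ in the same way. Declare all nodes observed and put $X=X_0$, $Y=Y_0$.

No appended node is an ancestor of an old one. The effects in the two DAGs are therefore still $P(y\mid x)$ and $P(y)$. If the instance is null, they agree on every shared distribution by Lemma 17.

If it is realizable, let $P_1,P_2$ be the positive models from Lemma 17. The distribution
$$P_1(\mathbf o)\,P_1(\mathbf h_1\mid\mathbf o)\,P_2(\mathbf h_2\mid\mathbf o)$$
is strictly positive and factorizes according to both DAGs. It makes $X$ and $Y$ dependent, so the two effects differ. □

## 8 Causal Effects in Mixed Graphs

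A mixed graph that can simulate both $\mathcal F_1$ and $\mathcal F_2$ also has orientations that combine parts of the two. We use acyclicity to make those combinations harmless.

A *valve* is an undirected edge between two hidden nodes, its *entry* and its *exit*. No directed edge leaves an entry or enters an exit. In an orientation, the valve is *open* if it points from entry to exit, and *closed* otherwise. The entry of a closed valve has no children, and its exit has no parents.

Two valves are *interlocked* by adding an edge from the exit of each to the entry of the other. They cannot both be open in an acyclic orientation. This device already makes adjustment hard.

**Proposition 18.** *Deciding whether all DAGs in $AO(\mathcal G)$ have a common adjustment set is coNP-hard.*

*Proof.* Given a CNF formula with $m$ clauses, take hidden nodes $J_0,\dots,J_m$ and edges $J_0\to X\to Y\leftarrow J_m$. For each literal in clause $k$, add a valve whose entry is a child of $J_{k-1}$ and whose exit is a parent of $J_k$. Interlock the valves of contradictory literals.

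Only $X$ and $Y$ are observed, so the only candidate is $\emptyset$. It fails exactly if some orientation has a directed path from $J_0$ to $Y$ avoiding $X$. Such a path cannot use an interlocking edge. It therefore passes an open valve of each clause, and these valves give a satisfying assignment. Conversely, opening exactly the true literals of a satisfying assignment gives an acyclic orientation with such a path. □

**The construction.** To prove Proposition 9, first extend the DAGs of Section 7.

- In $\mathcal F_1$, insert a new observed node $X$. Replace the edges $N'\to X_0$ by $N'\to X$, and add $X\to X_0$.
- In $\mathcal F_2$, give each node $N$ a new hidden parent $N^*$.

Call the nodes of these two extended DAGs *original*, and write $Pa_i(N)$ for the parents of $N$ in the $i$-th one. The mixed graph $\mathcal G$ consists of the original nodes, an observed outcome $Y$, and valves. Its edges are exactly the following.

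1. All nodes $N'$ and $N^*$ are parents of $X$.
2. For each original $N\ne X$ with $Pa_i(N)\ne\emptyset$ there is a valve $(N,i)$. The nodes of $Pa_i(N)$ point to its entry, and its exit points to $N$.
3. For $i=1,2$ there is a *line* $i$ of valves, in which each exit points to the next entry. Line $i$ contains one *partner* for every valve $(N,3-i)$, followed by a final valve whose exit points to $Y$. Line 1 begins with the partner of $(Y_0,2)$.
4. The node $Y_0$ points to the first entry of line 1. All nodes $N^*$ point to the first entry of line 2.
5. Every valve $(N,i)$ is interlocked with its partner, and the two final valves are interlocked. As an exception, we omit the edge from the exit of $(Y_0,2)$ to the entry of its partner.

The path through $Y_0$ replaces the omitted edge, so these two valves still cannot both be open.

An acyclic orientation has *type $i$* if all valves of line $i$ are open, and *type 0* if neither line is entirely open. In type $i\in\{1,2\}$, all valves $(N,3-i)$ and the final valve of the other line are closed. In particular, the three types exclude each other.

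**Lemma 19.** *In a model of an orientation of type $i\in\{1,2\}$, the distribution of $\mathbf V\cup\{X_0,Y_0\}$ is the observed distribution of a model of $\mathcal F_i$.*

*Proof.* Start at an original node $N\ne X$ and follow edges backwards until original nodes are reached. The exit of $(N,3-i)$, if present, has no parents. The same holds for the exit of $(N,i)$ if that valve is closed. If it is open, we reach its entry, and then $Pa_i(N)$ and the exit of its partner. The partner is closed, so that exit has no parents.

The valve nodes found in this way are disjoint for different $N$. Absorb them into the kernel of $N$, which then depends only on $Pa_i(N)$. For $i=1$, also absorb $X$ and all $N^*$ into the kernel of $X_0$. For $i=2$, absorb each $N^*$ into the kernel of $N$. No other node outside $\mathcal F_i$ is an ancestor of a node of $\mathcal F_i$. □

**Lemma 20.** *Consider a model of an acyclic orientation of $\mathcal G$ with a strictly positive observed distribution.*

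*(a) In type 0, $P(y\mid do(x))=P(y)=P(y\mid x)$.*

*(b) In type 2, $P(y\mid do(x))=P(y)$.*

*(c) In type 1, $P(y\mid do(x))=P(y\mid x)$. Moreover, $X_0\perp Y_0$ implies $X\perp Y$.*

*Proof.* Follow both lines backwards from $Y$ for as long as their valves are open. Every interlocking edge into an open valve comes from an exit without parents. So we reach an original node only if a whole line is open. We then reach $Y_0$ in type 1 and the nodes $N^*$ in type 2.

The proper ancestors of $X$ are the nodes $N'$ and $N^*$, which have no parents. In type 0, therefore, $X$ and $Y$ have disjoint sets of ancestors. In type 2, $X$ is not an ancestor of $Y$. This proves (a) and (b).

In type 1, the only original nodes that can feed $Y_0$ through a valve are $X_0$ and the nodes $N''$. The only one that can feed $X_0$ is $X$. Hence the parents of $X$ reach $Y$ only through $X$, and the effect is $P(y\mid x)$.

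Let $\mathbf L$ consist of the exits of the valves $(N,2)$ with $N\ne Y_0$, together with the final exit of line 2. These nodes have no parents, and $X\perp\mathbf L$. The outcome is generated from $Y_0$, $\mathbf L$ and independent randomness.

Apart from $X_0$, the inputs of $Y_0$ come from the nodes $N''$ and from the valve nodes found for $Y_0$ in Lemma 19. None of these is an ancestor of $X_0$. By the exception in item 5, none lies in $\mathbf L$. Thus
$$Y_0\perp(X,\mathbf L)\mid X_0.$$
If also $Y_0\perp X_0$, then $Y_0\perp(X,\mathbf L)$. Together with $X\perp\mathbf L$, this gives $X\perp(Y_0,\mathbf L)$, and hence $X\perp Y$. □

*Proof of Proposition 9.* Suppose the instance is null, and take two models with the same strictly positive observed distribution. By Lemma 20 their effects can differ only if one has type 1 and the other has type 2. In that case Lemmas 19 and 17 give $X_0\perp Y_0$. Lemma 20(c) then gives $X\perp Y$, so the effects agree.

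Now suppose the instance is realizable. For $i=1,2$, open line $i$ and all valves $(N,i)$, and close all other valves. The nodes of a closed valve lie on no directed cycle. All other edges follow the extended DAG $\mathcal F_i$, join a parentless node to $X$, or lead along line $i$ to $Y$. The orientation is therefore acyclic. Let open valves transmit their intended inputs and let closed valves be constant.

In the first orientation, use the model of $\mathcal F_1$ from Lemma 17. Choose $\lambda<1$ with $|\eta F|<\lambda$ everywhere. Let $X\in\{\pm1\}$ have conditional mean $\eta F(u')/\lambda$, and let $X_0$ have conditional mean $\lambda X$. This preserves (8). Let $Y=Y_0$ with probability $3/4$, and $Y=-Y_0$ otherwise.

The resulting observed distribution $P^\dagger$ is strictly positive. The binary variables $X,X_0,Y_0,Y$ form a Markov chain in which consecutive variables are dependent. Its transition matrices are thus invertible, so $X$ and $Y$ are dependent.

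In the second orientation, use the model of $\mathcal F_2$ from Lemma 17, with $N^*$ holding the response function of $N$. The nodes $N^*$ determine $(\mathbf V,X_0,Y_0)$. So $X$ can compute these values from its parents and sample from $P^\dagger(x\mid\mathbf v,x_0,y_0)$. Likewise, $Y$ receives the $N^*$ along line 2, computes $Y_0$, and flips it with probability $1/4$. The observed distribution is again $P^\dagger$.

The two effects are $P^\dagger(y\mid x)$ and $P^\dagger(y)$, which differ. □

This completes the proof of Theorem 4.

## 9 Discussion

Complete identification methods for Markov equivalent DAGs cannot be extended to all acyclic orientations of a mixed graph. Finding a common adjustment set becomes coNP-hard, and identifiability itself becomes undecidable. Identifiability is also undecidable for two fully observed DAGs, although each of them alone identifies the effect. In both settings every sound algorithm must leave some identifiable effects unrecognized.

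Our mixed graphs contain semi-directed cycles, and their undirected edges join hidden nodes. We do not know whether identifiability over $AO(\mathcal G)$ is decidable for chain graphs with hidden nodes, or for mixed graphs without hidden nodes. The results also make no claim about identification under faithfulness. Finally, if the sizes of all state spaces are given, the problem is decidable by the argument in Corollary 10. It follows that no computable function of the input graphs bounds the number of states needed to witness non-identifiability.
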